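# Logarithmic-Depth Circuits of Quasi-Linear Size for the Elementary Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of evaluating sine, cosine, exponential and logarithm is a basic question in circuit complexity. Two kinds of circuits are known for $n$-bit accuracy. Truncated Taylor series give depth $O(\log n)$ but large polynomial size. The arithmetic-geometric mean and binary splitting give quasi-linear size but depth about $\log^2 n$ or more. In this work, we obtain both bounds at once: these functions have polynomial-time uniform Boolean circuits of fan-in two, depth $O(\log n)$ and size $n\log^{O(1)}n$. Our circuits recover a long result from its rotary encoding, that is, from its angles at geometrically spaced frequencies, each reduced modulo a full turn. We apply this to a chain of $O(\log n)$ Landen transformations whose errors can all be corrected simultaneously.

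## 1 Introduction

Multiplication of $n$-bit integers has circuits that are both shallow and small, with depth $O(\log n)$ and size $O(n\log n\log\log n)$ [SS71, Weg87]. For the elementary transcendental functions, these two goals have been reached by different methods.

Small depth comes from power series. Iterated multiplication has depth $O(\log n)$ [BCH86], so all terms of a Taylor series can be computed in parallel. However, there are nearly $n$ terms, each with $n$ bits. Small size comes from the arithmetic-geometric mean (AGM) [Bre76] or from binary splitting [BZ10]. Both perform $\Theta(\log n)$ rounds of long multiplications in sequence.

The same functions appear in the theory of Transformers. Rotary Position Embedding ($\mathsf{RoPE}$) represents a position by its angles at geometrically spaced frequencies. Chen, Li, Liang, Long, Shi and Song [CLL+24] place $\mathsf{RoPE}$-based Transformers in $\mathsf{TC}^0$ by reducing each angle modulo its period and then summing a truncated series. They track the depth of each component and allow any polynomial size. We ask what that depth has to cost:

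> *Can sine, cosine, exponential and logarithm be computed in logarithmic depth and quasi-linear size simultaneously?*

We show that they can. Range reduction and truncated series appear here as in [CLL+24], but in a different role. To obtain a long number $y$, we compute the angles $y\theta^{-s}\bmod 1$ for all $s$, and read $y$ from them. Each angle is a sum whose terms can be range-reduced separately, so only short numbers are needed. Truncated Taylor series then serve to correct small errors along a Landen chain, instead of evaluating the function directly.

Going past the bounds of [BCH86] and [Bre76], our contributions are the following:

- We compute $\exp$ and $\ln$ on complex discs in depth $O(\log n)$ and size $n\log^{O(1)}n$ (Theorem 4.8).
- We obtain the same bounds for $\sin$ and $\cos$ of exponentially large angles, and hence for $\mathsf{RoPE}$ rotations (Corollary 5.1).
- We obtain the same bounds for $\arctan$ and for real powers (Corollary 5.2).

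**Roadmap.** Section 2 discusses earlier work, and Section 3 gives definitions and basic tools. Section 4 builds the circuits one component at a time. Section 5 derives consequences, and Sections 6 and 7 conclude. Two proofs are deferred to the Appendix.

## 2 Related work

**Depth and Size of Arithmetic.** Reif [Rei86] gave polynomial-size circuits of depth $O(\log n\log\log n)$ for the elementary functions. The iterated multiplication circuits of [BCH86] lower the depth to $O(\log n)$, and those of [HAB02] give uniform $\mathsf{TC}^0$. For division, size $n^{1+\epsilon}$ is possible in depth $O_\epsilon(\log n)$ [SR88], and Reif and Tate [RT90] reach the size of multiplication in depth $O(\log n\log\log n)$.

For transcendental functions the gap was wider. Increasing the arity of binary splitting trades size for depth, but at quasi-linear size this improves $\log^2 n$ by only a factor $\log\log n$. We know of no earlier circuits of depth $O(\log n)$ and size $n^{1+o(1)}$ for these functions. Recent multipliers of cost $o(n\log n)$ [OAI26, Tom26] make each round cheaper, but do not by themselves reduce the number of rounds.

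**Origins of Our Tools.** The identities of Section 4.6 are classical [BB87], and Brent [Bre76] used Landen transformations to compute elementary functions. Appendix A applies the multipoint evaluation method of Kedlaya and Umans [KU11] and its transpose. Lemma B.2 is the composition algorithm of Kinoshita and Li [KL24] with several rounds merged. Iterating without intermediate truncation follows Bini and Pan [BP93].

Fractional parts are used for Chinese remaindering in [DL91] and for digit extraction in [BBP97]. The trace argument in Appendix B is the classical one for Pisot numbers [Sal63]. Lemma B.1 combines homogenization [Str73] with the geometric rounding familiar from approximation schemes.

## 3 Preliminary

Section 3.1 fixes notation. Section 3.2 collects the circuits used as building blocks. Section 3.3 defines the self-correcting computations to which our method applies.

### 3.1 Notations

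We write $\log$ for the binary logarithm, $\ln$ for the principal natural logarithm, and $\mathbf i=\sqrt{-1}$. Throughout, $n$ is sufficiently large, and
$$\lambda:=\lceil\log n\rceil,\qquad \mu:=\lceil\sqrt{\lambda\log\lambda}\,\rceil,\qquad \ell:=\lambda^3 .$$
Thus $\lambda^{O(1)}\le2^\mu$, $\mu=o(\lambda)$ and $\mu^2/\log\lambda=O(\lambda)$. We write $\widetilde O(S)$ for $S\lambda^{O(1)}$. The norm $\|\cdot\|$ is the maximum norm or its operator norm. A *$P$-bit number* is a signed binary number with at most $P$ digits on each side of the point. Complex numbers are pairs of real ones.

### 3.2 Circuit Complexity

**Definition 3.1** (Boolean circuits). Circuits use $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{NOT}$ gates of fan-in at most two, and are constructible in time $\mathrm{poly}(n)$. An object is *fixed* if it is independent of the input and computable to the required precision in time $\mathrm{poly}(n)$. Fixed objects can be wired into a circuit.

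**Definition 3.2** (Arithmetic circuits). An arithmetic circuit has gates for products of two arguments and for signed sums of any number of arguments, possibly none. It has no other constants.

**Fact 3.3** (Standard operations). Let the operands, padded to a common format, have total length $S\le\mathrm{poly}(n)$.

- Part 1. Iterated addition and multiplication have size $\widetilde O(S)$ and depth $O(\log S)$ [SS71, Weg87]. By Kronecker substitution, so does multiplication of dense integer polynomials in two variables.
- Part 2. Iterated multiplication and division with remainder have size $\mathrm{poly}(S)$ and depth $O(\log S)$ [BCH86].
- Part 3. The discrete Fourier transform (DFT) of $T$ numbers of $O(P)$ bits, where $P\ge\log T$, can be computed within $2^{-P}$ in size $\widetilde O(TP)$ and depth $O(\log(TP))$. It reduces to one polynomial product and two diagonal scalings [Blu70].

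Part 1 also evaluates $\sum_{s<T}c_s2^{Ds}$ in size $\widetilde O(TD)$ when the $c_s$ have $\widetilde O(D)$ bits, since the summands fall into $\lambda^{O(1)}$ groups without overlaps.

**Lemma 3.4** (Shallow arithmetic circuits). *An arithmetic circuit with $\lambda^{O(1)}$ wires and depth $O(\log\lambda)$ can be evaluated exactly on $P$-bit inputs, $P\le\mathrm{poly}(n)$, in size $\widetilde O(P)$ and depth $O(\log P+\log^2\lambda)$.*

*Proof.* Regard each input as the value at $2$ of the Laurent polynomial formed by its digits. The outputs become Laurent polynomials with exponents of modulus $\widetilde O(P)$. Evaluate the inputs at $\widetilde O(P)$ roots of unity, run the circuit at each point, invert the DFT, round the coefficients, and substitute $2$. Gate values and error amplification factors are at most $2^{\lambda^{O(1)}}$. So $\lambda^{O(1)}$ bits suffice, and each gate costs depth $O(\log\lambda)$. ∎

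### 3.3 Correctable Families

Fix a constant $c$. An integer polynomial is *simple* if its number of variables, its degree and the moduli of its coefficients are at most $c$.

**Definition 3.5** (Flow network). A flow network is a fixed circuit over $\mathbb C$ with depth at most $c$ and at most $\ell$ wires. Its gates are sums, simple polynomials and *flow gates*. A flow gate has a vector field $V$ with simple components. From a start $y$ and a *time* $e$, it returns a coordinate of the solution of $y'=V(y)$, namely of
$$\sum_{j\ge0}(\partial_V^jy)\frac{e^j}{j!},\qquad\text{where }\partial_V:=\sum_iV_i\frac{\partial}{\partial y_i}.$$

An *instance* is a pair $(\sigma,\xi)$ of complex vectors, each with at most $\ell$ entries of modulus at most $2^\ell$. The task is to approximate $\xi$, given $\sigma$ within $2^{-2n}$.

**Definition 3.6** (Corrector). A flow network $\mathcal N$ is a corrector for a family of instances if every instance satisfies the following.

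- If $\|\xi'-\xi\|\le2^{-\ell^2}$, then $\|\mathcal N(\sigma,\xi')-\xi\|\le2^{-n}$.
- On input $(\sigma,\xi)$, all gate values have modulus at most $2^\ell$, and all times have modulus at most $2^{-n}$.

For example, the instances $(u,1/u)$ with $|u-1|\le1/2$ have the corrector
$$\mathcal N(u,\xi')=\xi'(1-e)^{-1},\qquad e=1-u\xi'. \tag{1}$$
Here $(1-e)^{-1}$ is the flow of $y'=y^2$ started at $1$.

**Definition 3.7** (Correctable family). A family is correctable if it has a corrector, a fixed base point $(\sigma^\circ,\xi^\circ)$, and a fixed polynomial map $H$ with the following properties. The map $H$ has as many components as $\xi$, each a sum of at most $\ell$ simple polynomials. Every instance satisfies
$$\|H(\sigma,\xi)\|\le2^{-n},\qquad\|(\sigma,\xi)-(\sigma^\circ,\xi^\circ)\|\le2^{-\ell^3}.$$
Finally, $|\det\partial_\xi H(\sigma^\circ,\xi^\circ)|\ge1$.

## 4 Complexity of the Elementary Functions

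Section 4.1 recovers a number from its angles. Sections 4.2 and 4.3 use this to compute the first $n/2^{O(\mu)}$ digits in a correctable family. Sections 4.4 and 4.5 use it again to compute the remaining digits. Section 4.6 places sine and arcsine in correctable families. Section 4.7 proves the main theorem.

### 4.1 Reading a Number from Its Angles

**Lemma 4.1** (Decoding a rotary encoding). *Let $F=\sum_jF_jz^j$ be an integer polynomial of degree $L$ with a root $\theta\in(0,1/2]$, and let $A:=\sum_j|F_j|$. Let $y\in[-1/4,1/4]$. For $-L<s\le S$, let $\psi_s\in[-1/2,1/2)$ be within $1/(8A)$ of $y\theta^{-s}$ modulo $1$. For $1\le s\le S$, let $d_s$ be the integer nearest to $\sum_jF_j\psi_{s-j}$. Then $|d_s|\le A$ and*
$$\Big|\sum_{s=1}^Sd_s\theta^s-\theta F'(\theta)\,y\Big|\le2A\theta^{S+1}.$$

*Proof.* Choose reals $\phi_s\equiv y\theta^{-s}\pmod1$ with $|\phi_s|\le5/8$ as follows. For $-L<s\le S$, take the one nearest to $\psi_s$. For all other $s$, take one of least modulus. Since $|y|\le1/4$, we have $\phi_s=y\theta^{-s}$ for all $s\le0$.

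Because $F(\theta)=0$, each $\sum_jF_j\phi_{s-j}$ is an integer. It has modulus at most $A$, vanishes for $s\le0$, and equals $d_s$ for $1\le s\le S$. Call it $d_s$ for $s>S$ as well. For $\theta<z<1$,
$$\sum_{s\ge1}d_sz^s=F(z)\Big(\frac{yz}{z-\theta}+\sum_{s\ge1}\phi_sz^s\Big).$$
Letting $z\to\theta$ gives $\sum_{s\ge1}d_s\theta^s=\theta F'(\theta)y$. The terms with $s>S$ contribute at most $2A\theta^{S+1}$. ∎

In both applications $F$ has at most three terms, so each digit depends on at most three angles.

### 4.2 Computing with Residues

The first application takes $F=2z-1$.

**Lemma 4.2** (Chinese remaindering, proved in Appendix A). *Let $\sqrt n\le T\le n^2$. There is a fixed set of at most $T$ primes, each larger than $2^{2\mu}$ and of $O(\lambda)$ bits, with the following property. An integer of modulus below $2^T$ can be converted to its residues, and recovered from them, in size $T2^{O(\mu)}$ and depth $O(\lambda)$.*

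### 4.3 Computing the Leading Digits

We iterate a truncated corrector without ever leaving the residue representation.

**Lemma 4.3** (Leading digits). *Suppose that a family has a corrector, and that $\xi$ is always within $2^{-\ell^2-1}$ of a fixed vector. If $\sqrt n\le B\le n2^{-2\mu}$, then $\xi$ can be computed within $2^{-B}$ in size $B2^{O(\mu)}$ and depth $O(\lambda)$.*

*Proof.* Let $\mathcal N(\sigma',\xi';t)$ be the network with every time multiplied by $t$. Call the evaluation at $(\sigma,\xi;1)$ the reference run.

**Step 1: Analyticity in $t$.** By Cauchy's existence theorem, a flow gate converges and is $2^{O(\ell)}$-Lipschitz for starts of norm at most $2^{\ell+1}$ and times of modulus at most $2^{-C\ell}$, where $C$ depends only on $c$. The other gates are also $2^{O(\ell)}$-Lipschitz in this range.

Let $\ell^2\le b\le n$, let $(\sigma',\xi')$ be within $2^{-b}$ of $(\sigma,\xi)$, and let $|t|\le R:=2^{b/(4c)}$. Suppose the first layers deviate from the reference run by at most $\delta$, where $\delta\ge2^{-b}$. Then the scaled times in the next layer have modulus at most $2R\delta$, so that layer deviates by at most $2^{O(\ell)}R\delta$. Over $c$ layers, all deviations and scaled times stay below $2^{-b/2}$. Hence $\mathcal N(\sigma',\xi';t)$ is analytic and bounded by $2^{\ell+1}$ for $|t|\le R$.

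**Step 2: Truncation.** Put $r:=2^\mu$ and $r':=8cr$. Let $\mathcal T(\sigma',\xi')$ be the sum of the first $r'$ Taylor coefficients in $t$. Suppose also that $2rb\le n$ and $\|\sigma'-\sigma\|\le2^{-2rb}$. Then
$$\|\mathcal T(\sigma',\xi')-\xi\|\le2^{\ell+2}R^{-r'}+2^{O(\ell)}2^{-2rb}+2^{-n}\le2^{-rb}.$$
The three terms come from Cauchy's estimate, the Lipschitz bound at $t=1$, and Definition 3.6.

At every gate, the coefficient of $t^w$ is a polynomial in $(\sigma',\xi')$ of degree $O(w+1)$. This follows by induction over the $c$ layers, since the $j$-th term of a flow carries $t^j$ and has degree $O(j+1)$ in the gate's arguments. Moreover, $w!$ times this polynomial has integer coefficients, because the series with that property form a ring containing every $t^j/j!$. So $r'!\,\mathcal T$ is an integer polynomial map of degree at most $C'r$, for a constant $C'$.

**Step 3: Iteration.** Put $b_j:=\ell^2r^j$, and let $J\le\lambda/\mu+1$ be least with $b_J\ge B$. Let $\xi_0$ be the fixed vector rounded to $b_0+2$ bits. Define $\xi_j:=\mathcal T(\sigma_j,\xi_{j-1})$ exactly, where $\sigma_j$ is the given approximation to $\sigma$ cut to $2b_j+2$ fractional bits. By Step 2, $\|\xi_J-\xi\|\le2^{-B}$.

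The vector $\xi_j$ has a fixed denominator $Q_j$, with no prime factor above $r'$, such that
$$\log Q_j\le C'r(\log Q_{j-1}+2b_j+2)+\log(r'!).$$
Dividing by $b_j$ and iterating gives $\log Q_J\le b_Jr2^{O(J)}=B2^{O(\mu)}$.

**Step 4: The circuit.** Apply Lemma 4.2 with $T=B2^{O(\mu)}$. Convert the numerators of all $\sigma_j$ to residues, run the $J$ steps in $\mathbb Z[\mathbf i]/p$ for each prime $p$, and recover $Q_J\xi_J$. Then multiply by a fixed approximation to $1/Q_J$.

One step evaluates the network on power series modulo $t^{r'}$. A flow gate is then a sum of $r^{O(1)}$ monomials, each a product of $O(r)$ series. By Kronecker substitution and Part 2 of Fact 3.3, a step costs size $2^{O(\mu)}$ and depth $O(\mu)$ per prime. The total depth is $O(\lambda+J\mu)=O(\lambda)$. ∎

### 4.4 Computing Arithmetic Circuits on Small Inputs

The second application of Lemma 4.1 takes $F=z^{N+1}-2^Dz+1$. It requires small inputs, but avoids the factor $2^{O(\mu)}$ in the size.

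**Lemma 4.4** (Small inputs, proved in Appendix B). *Let $k\le2^{O(\mu)}$ be a power of two. Let $\Gamma$ be a fixed arithmetic circuit with $\lambda^{O(1)}$ wires and depth $O(\mu)$. On real $n$-bit inputs of modulus at most $2^{-n/k}$, its outputs can be computed within $2^{-n}$ in size $\widetilde O(n)$ and depth $O(\lambda)$.*

### 4.5 Computing the Remaining Digits

Once the leading digits are known, the rest solve an equation with small coefficients.

**Lemma 4.5** (Correctable families). *In a correctable family, $\xi$ can be computed within $2^{-n/2}$ in size $\widetilde O(n)$ and depth $O(\lambda)$.*

*Proof.* Let $k:=2^{C\mu}$ and $b:=\lceil2n/k\rceil$. Choose the integer constant $C\ge3$ so that Lemma 4.3 with $B=4b$ has size $O(n)$. That lemma gives $\xi'$ with $\|\xi'-\xi\|\le2^{-4b}$.

**Step 1: An approximate inverse.** Near the base point, all minors of $\partial_\xi H$ have size and Lipschitz constant at most $2^{O(\ell^2)}$. Compute the determinant and adjugate of $\partial_\xi H$ at $\xi'$ and the given approximation to $\sigma$. They have arithmetic circuits with $\ell^{O(1)}$ wires and depth $O(\log\ell)$ [Ber84], so Lemma 3.4 applies.

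The ratio $u$ of this determinant to its value at the base point satisfies $|u-1|\le2^{-\ell^3+O(\ell^2)}$. Invert $u$ within $2^{-4b}$ by Lemma 4.3 and (1). This yields a matrix $W$ with
$$\|W\|\le2^{O(\ell^2)},\qquad\|I-W\partial_\xi H(\sigma,\xi')\|\le2^{-b}.$$

**Step 2: Range reduction.** All coefficients of the polynomial map
$$\delta\mapsto\delta-2^bWH(\sigma,\xi'+2^{-b}\delta)$$
have modulus at most $2^{-b+O(\ell^2)}$. Compute them to $n$ fractional bits, using a constant number of rounds of multiplications, and call the resulting map $G$. It has $\ell^{O(1)}$ coefficients, each of modulus at most $2^{-n/k}$.

On the unit ball, $G$ and its first two derivatives therefore have norm at most $2^{-n/(2k)}/100$. In particular, $G$ is a contraction with a fixed point $\delta^*$. It moves the point $2^b(\xi-\xi')$ by at most $2^{b-n+O(\ell^2)}$, so
$$\|\xi'+2^{-b}\delta^*-\xi\|\le2^{-n+O(\ell^2)}.$$

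**Step 3: Newton iteration.** Starting from the vector $\delta=0$ and the matrix $Z=0$, repeat
$$\delta\leftarrow G(\delta)+Z(G(\delta)-\delta),\qquad R\leftarrow G'(\delta)-Z+G'(\delta)Z,\qquad Z\leftarrow Z+R+ZR.$$
Let $E$ be the larger of $\|\delta-\delta^*\|$ and $\|I+Z-(I-G'(\delta^*))^{-1}\|$. Initially $E\le2^{-n/(2k)}/16$.

By Taylor's formula, the first update gives $\|\delta-\delta^*\|\le2E^2$. For $X:=I-G'(\delta)$, the other two updates replace $\mathcal E:=X^{-1}-I-Z$ by $\mathcal EX\mathcal E$. Hence one round replaces $E$ by at most $4E^2$, and $\log k+1$ rounds give $E\le2^{-n}$.

These rounds form an arithmetic circuit of depth $O(\mu)$ with $\lambda^{O(1)}$ wires. Its inputs are the real and imaginary parts of the coefficients of $G$. Lemma 4.4 evaluates it within the stated bounds. ∎

### 4.6 Approximating Trigonometric Functions

We now describe sine by $O(\log n)$ algebraic equations. Put $m:=2\lambda+2$, $\kappa_0:=2^{-2n}$, $M_0:=1$, and
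$$\kappa_{i+1}:=\frac{2\sqrt{\kappa_i}}{1+\kappa_i},\qquad M_{i+1}:=(1+\kappa_i)M_i.$$
Then $0<\kappa_i<1$, $\kappa_{i+1}\ge\sqrt{\kappa_i}$ and $1-\kappa_{i+1}\le(1-\kappa_i)^2$. Hence $\kappa_{\lambda+1}\ge1/2$ and $1-\kappa_m\le2^{-2n}$. Define
$$q_i(s):=(1-s^2)(1-\kappa_i^2s^2),\qquad U_i(s):=\int_0^sq_i(t)^{-1/2}\,dt.$$
The *chain at $x$* consists of the *links* $(s_i,v_i,w_i)$ for $0\le i\le m$, where $s_0:=U_0^{-1}(x)$ and
$$v_i:=q_i(s_i)^{-1/2},\qquad w_i:=\frac1{1+\kappa_is_i^2},\qquad s_{i+1}:=(1+\kappa_i)s_iw_i.$$
We abbreviate $g_i:=v_iq_i(s_i)$, which equals $\sqrt{q_i(s_i)}$.

**Lemma 4.6** (Landen identities).

- *Part 1. For $s$ near $0$, and for $s\in[0,1]$, we have $U_{i+1}\big(\frac{(1+\kappa_i)s}{1+\kappa_is^2}\big)=(1+\kappa_i)U_i(s)$. Hence $U_i(s_i)=M_ix$.*
- *Part 2. There are fixed reals $\gamma_0,\dots,\gamma_m$ of modulus $2^{O(m)}$, with $\sum_i\gamma_iM_i=1$, such that for complex $|x|\le2^{-\ell}$,*
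$$\Big|x-\sum_{i<m}\gamma_is_ig_iw_i-\gamma_ms_m\Big|\le2^{-2n+O(m)}. \tag{2}$$

*Proof.* Expanding the definitions gives
$$1-s_{i+1}^2=q_i(s_i)w_i^2,\qquad1-\kappa_{i+1}^2s_{i+1}^2=(1-\kappa_is_i^2)^2w_i^2,\qquad\frac{ds_{i+1}}{ds_i}=(1+\kappa_i)(1-\kappa_is_i^2)w_i^2.$$
These imply Part 1, and thus $ds_i/dx=M_ig_i$.

For Part 2, write $\kappa=\kappa_i$ and $s=s_i$. Differentiation gives
$$\frac1{M_i}\frac{d}{dx}(s_ig_iw_i)=\frac{1-(2+\kappa+2\kappa^2)s^2+3\kappa^2s^4+\kappa^3s^6}{(1+\kappa s^2)^2}=1+\kappa_is_i^2-2s_{i+1}^2.$$
Define
$$\Psi(x):=\sum_{i<m}2^{-i}\kappa_iM_is_ig_iw_i-2^{-m}M_ms_m,\qquad A:=\sum_{i<m}2^{-i}\kappa_iM_i^2-2^{-m}M_m^2.$$
Since $\kappa_{i+1}^2M_{i+1}^2=4\kappa_iM_i^2$, the derivative telescopes:
$$\Psi'(x)=A+\kappa_0^2s_0^2+2^{-m}M_m^2\,(1-\kappa_m^2s_m^2-g_m). \tag{3}$$

First let $x$ run over the real interval $[0,U_0(1)]$, whose length is at most $2$. All $s_i$ lie in $[0,1]$, so the last two terms of (3) are nonnegative. At the right endpoint $s_i=1$ and $g_i=0$, so $\Psi=-2^{-m}M_m$ there. As $\Psi(0)=0$, we conclude that $A\le-2^{-m-1}$.

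Now let $x$ be complex with $|x|\le2^{-\ell}$. Then all $|s_i|\le1/2$, and $|1-\kappa_m^2s_m^2-g_m|=O(1-\kappa_m)$. So the last two terms of (3) have modulus at most $2^{-2n+O(m)}$. Take the $\gamma_i$ to be the coefficients of $\Psi/A$. Integrating (3) gives (2), and the definition of $A$ gives $\sum_i\gamma_iM_i=1$. ∎

By Part 1, errors propagate linearly along the chain when measured through the $U_i$. This lets us correct all links at once.

**Lemma 4.7** (Small arguments). *Given a complex $z$ with $|z|\le2^{-\lambda^{10}}$, within $2^{-2n}$, we can compute $\sin z$, $\cos z$, $\arcsin z$ and $1/(1+z)$ within $2^{-n/3}$, in size $\widetilde O(n)$ and depth $O(\lambda)$.*

*Proof.* For $1/(1+z)$, apply Lemma 4.5 with $u=1+z$, $H=u\xi-1$, base point $(1,1)$ and corrector (1).

For the other functions we use two families. In both, $\xi$ consists of $x$ and the chain at $x$. The vector $\sigma$ consists of $z$ and the fixed numbers $1/2$, $\kappa_i$, $\gamma_i$ and $M_i/M_j$. In the first family $x=z$, and in the second $s_0=z$. Since $\kappa_0=2^{-2n}$, the relations $s_0=\sin x$, $g_0=\cos x$ and $x=\arcsin s_0$ hold up to $O(2^{-4n})$. By Lemma 4.5, it suffices to show that both families are correctable.

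**The system.** Let $H$ express the equations
$$v_i^2q_i(s_i)=1,\quad w_i(1+\kappa_is_i^2)=1\quad(i\le m),\qquad s_{i+1}=(1+\kappa_i)s_iw_i\quad(i<m),$$
$$x=\sum_{i<m}\gamma_is_ig_iw_i+\gamma_ms_m,$$
together with $x=z$ or $s_0=z$, respectively. By (2), $\|H(\sigma,\xi)\|\le2^{-n}$.

The base point is the instance with $z=0$, where $x=s_i=0$ and $v_i=w_i=1$. Every instance is within $2^{O(m)}|z|\le2^{-\ell^3}$ of it. At the base point, the rows of the Jacobian are
$$2\,dv_i,\qquad dw_i,\qquad ds_{i+1}-(1+\kappa_i)\,ds_i,\qquad dx-\sum_i\gamma_i\,ds_i,$$
and either $dx$ or $ds_0$. Since $\sum_i\gamma_iM_i=1$, the determinant is $\pm2^{m+1}$ in both cases.

**The corrector.** Consider the vector field
$$s'=1,\qquad v'=-\tfrac12v^3\,\partial_sq,\qquad w'=-2\kappa sw^2,\qquad u'=v,\qquad\kappa'=0,$$
where $q=(1-s^2)(1-\kappa^2s^2)$. Its coefficients are integers. If $v=q^{-1/2}$ and $w=1/(1+\kappa s^2)$ at the start, its flow preserves these relations, advances $s$, and records in $u$ the change of $U(s)$. Call this the $s$-flow. Multiplying the field by $vq$ gives the $U$-flow, which advances $U(s)$ by the given time.

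Given approximate links $(s_i',v_i',w_i')$, the corrector for the first family works as follows.

1. Replace $v_i'$ by $v_i'(1-e)^{-1/2}$, where $e=1-v_i'^2q_i(s_i')$. The factor is the flow of $y'=y^3$ from $1$ for time $e/2$. Replace $w_i'$ by $1/(1+\kappa_is_i'^2)$ using (1). Each link is now exact for its own $s_i'$. Write $u_i:=U_i(s_i')$; these numbers are not computed.
2. Apply the $s$-flow to a copy of link $i+1$, starting from $u=0$, for time $(1+\kappa_i)s_i'w_i'-s_{i+1}'$. By Part 1 of Lemma 4.6, this returns the defect $d_i=(1+\kappa_i)u_i-u_{i+1}$.
3. Apply the $U$-flow to link $i$ for time $\sum_{j<i}(M_i/M_{j+1})d_j=M_iu_0-u_i$. The result is exactly the chain at $u_0$.
4. Evaluate the sum in (2). This gives $\hat x$ within $2^{-2n+O(m)}$ of $u_0$.
5. Apply the $U$-flow to link $i$ for time $M_i(z-\hat x)$. Output these links and $x=z$.

For the second family, replace $s_0'$ by $z$ at the start, and output the links of step 3 together with $\hat x$.

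Both networks have constant depth and $O(m^2)$ wires. All flows have bounded starts and times at most $2^{-\ell^2+O(m)}$, so they converge. The outputs are within $2^{-2n+O(m)}$ of $\xi$. On the exact input, gate values are at most $2^{O(m)}$ and times are at most $2^{-2n+O(m)}$. So Definition 3.6 holds. ∎

### 4.7 Main Result: Depth and Size of the Elementary Functions

A last range reduction removes the restriction to small arguments.

**Theorem 4.8** (Main result). *There are polynomial-time uniform Boolean circuits of fan-in two, depth $O(\log n)$ and size $n\log^{O(1)}n$ that take a complex $n$-bit number $z$ and compute, within $2^{-n}$,*

- *$\exp z$, if $|z|\le8$;*
- *$\ln z$, if $|z-1|\le1/2$.*

*Proof.* We use Lemma 4.7 with $4n$ in place of $n$, and let $\lambda$ refer to $4n$.

For $\exp$, write $z=z_0+\mathbf ix$, where $z_0$ keeps the first $\lambda^{10}+1$ fractional bits of $z$. Then $\exp z_0$ is a product of $O(\lambda^{10})$ factors selected by the bits of $z_0$. Each factor is $1$, $\exp(\pm2^j)$ or $\exp(\pm\mathbf i2^j)$. All subproducts are bounded by a constant, so fixed $2n$-bit approximations suffice. Multiply them by Lemma 3.4. Lemma 4.7 supplies the remaining factor $\cos x+\mathbf i\sin x$.

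For $\ln$, compute $y$ within $2^{-\lambda^{11}}$ of $\ln z$, from $O(\lambda^{11})$ bits of $z$ and as many Taylor terms. By Part 2 of Fact 3.3, this takes size $\lambda^{O(1)}$ and depth $O(\log\lambda)$. Compute $z':=z\exp(-y)$ within $2^{-9n}$ by the first part. Then
$$\ln z=y+\mathbf i\arcsin\frac{z'-1/z'}{2\mathbf i}.$$
Both $z'-1$ and the argument of $\arcsin$ have modulus below $2^{-\lambda^{10}}$. Two applications of Lemma 4.7 give total error $O(2^{-4n/3})$. ∎

## 5 Consequences

Section 5.1 treats large angles and rotary embeddings. Section 5.2 treats two further functions.

### 5.1 Rotations

**Corollary 5.1.** *For a real $O(n)$-bit number $x$, the values $\sin x$ and $\cos x$ can be computed within $2^{-n}$ in depth $O(\log n)$ and size $n\log^{O(1)}n$. The same holds for the $\mathsf{RoPE}$ rotation by $(j-i)\vartheta$, given $n$-bit positions $i,j$ and an $n$-bit frequency $\vartheta$.*

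*Proof.* Multiply $x$ by a fixed $O(n)$-bit approximation to $1/(2\pi)$, and discard the integer part. Multiply by an approximation to $2\pi\mathbf i$ and apply Theorem 4.8. For the rotation, first form $x=(j-i)\vartheta$. ∎

### 5.2 Arctangent and Powers

**Corollary 5.2.** *The same bounds hold for $\arctan x$ with $|x|\le1$, and for $x^y$ with $1/2\le x\le2$ and $|y|\le1$.*

*Proof.* Let $z$ range over a fixed compact subset of the open right half-plane. Its first $O(1)$ bits select a fixed $z_0$ in that half-plane with $|z/z_0-1|\le1/4$, and then $\ln z=\ln z_0+\ln(z/z_0)$. Now use $\arctan x=\operatorname{Im}\ln(1+\mathbf ix)$ and $x^y=\exp(y\ln x)$. ∎

## 6 Conclusion

Sine, cosine, exponential and logarithm can be computed with the depth of multiplication, up to a constant factor, and with its size, up to a polylogarithmic factor. A Landen chain makes these functions self-correcting. Decoding from range-reduced angles then allows many correction steps to be made before a long number has to be written in binary.

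## 7 Discussion

We have not optimized the power of $\log n$, and we do not match the $O(\log n)$ multiplications of the sequential AGM. Our circuits are polynomial-time uniform, and we do not know whether they can be made logspace uniform. The results concern fixed-point inputs and absolute error, so they do not cover floating-point arguments with exponentially large exponents. Finally, the corrector relies on Part 1 of Lemma 4.6. We leave open whether functions such as $\operatorname{erf}$ or $\Gamma$ satisfy the same bounds.

# Appendix

## A Proof of Lemma 4.2

Take the shortest run of consecutive primes, starting just above $2^{2\mu}$, whose product $Q$ exceeds $2^{T+2}$. There are at most $T$ of them, and by Chebyshev's bounds they have $O(\lambda)$ bits.

Let $d:=2^\mu$, and let $e=O(\lambda/\mu)$ be least with $d^e\ge2T$. For each of these primes $p$, and each $t<d^e$ with base-$d$ digits $t_0,\dots,t_{e-1}$, define the integer
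$$V_{p,t}:=\prod_{j<e}\alpha_{p,j}^{t_j},\qquad\text{where }\alpha_{p,j}:=2^{d^j}\bmod p.$$
Then $V_{p,t}\equiv2^t\pmod p$, and $V_{p,t}$ has $O(d\lambda^2)$ bits.

**Applying $V$ and $V^\top$.** We claim that both matrices can be applied exactly to integer vectors with $O(d\lambda^2)$-bit entries, in size $T2^{O(\mu)}$ and depth $O(\lambda)$.

The results are determined by their residues modulo the primes $q\le Cd\lambda^2$, for a constant $C$. By Part 2 of Fact 3.3, reducing or reconstructing one entry costs size $2^{O(\mu)}$ and depth $O(\mu)$.

Modulo $q$, we have $V=S_qW_q^{\otimes e}$. Here $W_q$ is the $q\times d$ matrix $(\alpha^j)$, and row $p$ of $S_q$ selects the index $(\alpha_{p,j}\bmod q)_{j<e}$. Apply $W_q^{\otimes e}$, or its transpose, one coordinate at a time. Each of the $e$ layers has at most
$$(Cd\lambda^2)^e\le2Td\,(C\lambda^2)^e=T2^{O(\mu)}$$
entries, and each entry costs size $2^{O(\mu)}$ and depth $O(\mu)$. The matrix $S_q$ is wiring, and $S_q^\top$ consists of sums with at most $T$ summands in total. This proves the claim.

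**From binary to residues.** Apply $V$ to the signed digits of $y$, and reduce entry $p$ modulo $p$.

**From residues to binary.** Compute $c_p:=y(Q/p)^{-1}\bmod p$. The Chinese remainder theorem gives $y/Q\equiv\sum_pc_p/p\pmod1$, and hence
$$2^t\,\frac yQ\equiv\sum_pV_{p,t}\,\frac{c_p}p\pmod1.$$
Round each $c_p/p$ to sufficiently many, $O(d\lambda^2)$, bits and apply $V^\top$. This gives all these angles within $1/24$. Lemma 4.1, with $F=2z-1$ and $S=2T-1$, gives $y/Q$ within $3\cdot2^{-S}<1/(2Q)$. Multiply by $Q$ and round. ∎

## B Proof of Lemma 4.4

Section B.1 lowers the degree of the circuit. Sections B.2 and B.3 convert between binary and an algebraic base. Section B.4 evaluates the circuit at the conjugates of that base and decodes the result.

### B.1 Removing Heavy Terms

Expand each gate of an arithmetic circuit, without cancellation, into signed products of inputs. We call these its *terms*. If the circuit has at most $h$ wires, then at every gate
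$$\sum_{\text{terms}}2^{-h\cdot\text{degree}}\le1. \tag{4}$$
Indeed, make all signs positive and set all inputs to $2^{-h}$. Products of numbers in $[0,1]$ do not increase them, and the fan-ins of the nonempty sum gates multiply to at most $2^h$.

When inputs have weights, the weight of a term is the sum of the weights of its factors.

**Lemma B.1** (Approximate truncation). *Let $\Gamma$ have $h$ wires, depth $\Delta$, and input weights in $[1,w)$. There is an arithmetic circuit $\Gamma'$ with $h\cdot\mathrm{poly}(\Delta,\log w)$ wires and depth $O(\Delta)$ such that:*

- *each gate of $\Gamma'$ computes a subsum of the terms of some gate of $\Gamma$, all of weight at most $4w$;*
- *each output of $\Gamma'$ is such a subsum for the corresponding output of $\Gamma$, and includes all its terms of weight below $w$.*

*Proof.* Let $\rho:=1+1/\Delta$. Give an input of weight $\omega$ the *level* $\lfloor\log_\rho\omega\rfloor$. Give a product of terms of levels $l,l'$ the level $\lfloor\log_\rho(\rho^l+\rho^{l'})\rfloor$, which is at least $\max(l,l')$. Sums preserve levels. By induction, a term of level $l$ has weight between $\rho^l$ and $\rho^{l+\Delta+1}\le4\rho^l$.

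For each gate and each $l$ with $\rho^l<w$, compute the sum of its terms of level $l$. There are $O(\Delta\log w)$ such levels, and a product gate needs at most one multiplication per pair of levels. At each output, add up these sums. ∎

### B.2 Composing with a Fixed Series

**Lemma B.2** (After [KL24]). *Let $K=2^e$ and $P\ge\lambda$ be at most $2^{O(\mu)}$. Let $\varphi\in v\mathbb Z[[v]]$ and $\psi\in\mathbb Z[[v]]$ be fixed. The linear map $f\mapsto\psi\cdot f(\varphi)\bmod(v^K,2^P)$ and its transpose have size $\widetilde O(KP)$ and depth $O(\lambda)$.*

*Proof.* Put $Q_0:=1-y\varphi(v)$ and $Q_{i+1}(v^2,y):=Q_i(v,y)Q_i(-v,y)$. Then $Q_i(0,y)=1$ and $\deg_yQ_i\le2^i$. Let $G_i$ be the part of $f(1/y)/Q_i$ with $v$-exponent below $K/2^i$ and $y$-exponent in $(-2^i,0]$. Thus $G_e=f(1/y)$ and $G_0=f(\varphi)\bmod v^K$.

For $i<j$, the quotient $V:=Q_j(v^{2^{j-i}},y)/Q_i(v,y)$ is a fixed polynomial in $y$ of degree at most $2^j-2^i$. Therefore $G_i$ is obtained by selecting coefficients of
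$$(V\bmod v^{K/2^i})\cdot G_j(v^{2^{j-i}},y).$$
This product has $O(2^{j-i}K)$ monomials.

Descend from $e$ to $0$ in steps of at most $\lceil\log\lambda\rceil$, and then multiply by $\psi$. There are $O(\mu/\log\lambda)$ products, each of size $\widetilde O(KP)$ and depth $O(\mu)$. For the transpose, perform the steps in reverse order, replacing each fixed multiplier $V(v,y)$ by $V(1/v,1/y)$. ∎

### B.3 A Base Close to a Power of Two

Let $h=\lambda^{O(1)}$ bound the numbers of wires and inputs of $\Gamma$. Let $K$ be the power of two in $[\lambda k,2\lambda k)$, and put
$$D:=10h\lambda K,\qquad a:=2^D\ge n^{10K}.$$
Let $N$ be the power of two with $n/(4k)<ND\le n/(2k)$. Put $L:=N+1$ and $F(z):=z^L-az+1$. Then $N\ge\sqrt n$, $KL\le n$, $KD\le2^{O(\mu)}$ and $LKD=\widetilde O(n)$.

Define series with constant term $1$ by
$$B_0=(1+v)^{-1},\qquad B_1=1+vB_1^L,\qquad B_2=(1+vB_2^L)^{1/N},$$
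and put $\varphi_i(z):=zB_i(z^L)$. For $|v|\le n^{-2}$, the last two equations define contractions of the disc $|B-1|\le1/(2L)$. So each $B_i$ is analytic there, with $|B_i-1|\le4|v|$. Consequently $|B_i^s|\le2$ for $|s|\le n$. By Cauchy's estimate, for these $s$,
$$\varphi_i(z)^s=\sum_{j\ge0}\beta_i(s,j)z^{s+jL},\qquad|\beta_i(s,j)|\le2n^{2j}. \tag{5}$$

The series $B_0$ and $B_1$ have integer coefficients. So does $B_2(N^2v)$, because $(1+N^2u)^{1/N}\in\mathbb Z[[u]]$. Indeed, $\binom{1/N}{j}$ is integral at odd primes, and the power of two in $j!$ divides $N^j$. Thus, with $\Omega:=N^{4K}\le a$, we have $\Omega\beta_i(s,j)\in\mathbb Z$ for $j\le2K$.

For $0\le\nu<N$, define
$$\theta:=\varphi_1(1/a),\qquad\zeta_\nu:=a^{-1/N}e^{2\pi\mathbf i\nu/N},\qquad\theta_\nu:=1/\varphi_2(\zeta_\nu).$$
The defining equations give $F(\theta)=F(\theta_\nu)=0$ and $\varphi_0(\theta)=1/a$. The $\theta_\nu$ are distinct, since $\zeta_\nu=z(1+z^L)^{-1/N}$ at $z=1/\theta_\nu$. Also $0<\theta\le2/a$ and $|\theta_\nu|^L\ge a/2$. So these are all the roots of $F$. For $0\le t\le n$, we have $\theta^t\le2a^{-t}$ and $|\theta_\nu|^t\le2a^{t/N}$.

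The companion matrix of $F$ is invertible over $\mathbb Z$. Taking traces gives, for every $Y\in\mathbb Z[z]$ and every integer $s$,
$$Y(\theta)\theta^{-s}\equiv-\sum_\nu Y(\theta_\nu)\theta_\nu^{-s}\pmod1. \tag{6}$$

Let $I$ be the set of integers in $[-KL,KL)$. Let $C_i$ be the $I\times I$ matrix that sends $(f_s)$ to the coefficients of $\sum_sf_s\varphi_i(z)^s$ with exponents in $I$.

**Lemma B.3** (Change of base).

- *Part 1. The matrices $C_i$ and $C_i^\top$ can be applied exactly to $O(D)$-bit entries in size $\widetilde O(n)$ and depth $O(\lambda)$. Their absolute row sums are at most $a$.*
- *Part 2. If $|z|^L\le1/a$ and $0\le T\le KL$, then*
$$\Big|\sum_{s\in I}f_s\varphi_i(z)^s-\sum_{t\in I,\,t<T}(C_if)_tz^t\Big|\le a\|f\|\,|z|^T.$$

*Proof.* The matrix $C_i$ splits into $L$ blocks, one for each residue class $\{s_0+tL:0\le t<2K\}$. With $v=z^L$, a block is the map $f(v)\mapsto B_i^{s_0}f(vB_i^L)\bmod v^{2K}$.

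Put $\hat B(v):=B_i(N^2v)$. Multiplying row $t$ of the block by $N^{2t}$, a power of two, gives the integer map $f\mapsto\hat B^{s_0}f(N^2v\hat B^L)$. By (5), its entries have $O(D)$ bits. So Lemma B.2 with $P=O(D)$ computes it and its transpose exactly. The row and column sums of $C_i$ are at most $4Kn^{4K}\le a$.

For Part 2, fix $s$. The first $j\ge0$ with $s+jL\ge T$ is at most $2K$, and $n^2|z|^L\le1/2$. So the omitted part of (5) is at most $4n^{4K}|z|^T$. Now sum over at most $2n$ values of $s$. ∎

### B.4 The Circuit

We treat one output of $\Gamma$. The others are handled in parallel.

**Step 1: Pass to base $\theta$.** Each input $x$ has modulus at most $a^{-2N}$. So $x=\sum_sx_s\varphi_0(\theta)^s$, with signed digits $|x_s|<a$ supported on $2N\le s\le4kN$. Applying $C_0$ gives integers $\tilde x_t$ with $|\tilde x_t|\le a^2$ and
$$\Big|x-\sum_{2N\le t<32kN}\tilde x_t\theta^t\Big|\le2^{-7n}.$$
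By (4), $\Gamma$ is $a$-Lipschitz on inputs of modulus at most $1/(2a)$. So this replacement changes the output by at most $2^{-6n}$.

For $1\le2^j\le8k$, define a *block* of weight $2^j$ by
$$X_j(z):=\sum_{2^{j+1}N\le t<2^{j+2}N}\tilde x_tz^t.$$
The bounds on $\theta$ and $\theta_\nu$ give
$$|X_j(\theta)|\le a^{-2^jN},\qquad|X_j(\theta_\nu)|\le a^{7\cdot2^j}.$$

Replace each input of $\Gamma$ by the sum of its blocks. The new circuit has at most $D$ wires, so (4) gives $\sum_{\text{terms}}a^{-\text{weight}}\le1$ at every gate. Apply Lemma B.1 with $w=16k$. Let $Y\in\mathbb Z[z]$ be the output of $\Gamma'$ on the blocks. We never expand this polynomial.

At $\theta$, the omitted terms contribute at most $a^{-16k(N-1)}\le2^{-2n}$. Hence $Y(\theta)$ is within $2^{1-2n}$ of the desired output, and $|Y(\theta)|\le a^{1-N}\le1/4$. At $\theta_\nu$, every gate of $\Gamma'$ has modulus at most $a^{8\cdot4w}=a^{512k}$.

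**Step 2: Evaluate the blocks at the conjugates.** We have $X_j(\theta_\nu)=\sum_t\tilde x_t\varphi_2(\zeta_\nu)^{-t}$. Applying $C_2$ gives $O(D)$-bit numbers $f_t$, independent of $\nu$, such that
$$\Big|X_j(\theta_\nu)-\sum_{t\in I}f_t\zeta_\nu^t\Big|\le a^{3-K}.$$
Since $\zeta_\nu^N=1/a$, the sum equals
$$\sum_{0\le t<N}\Big(a^{-t/N}\sum_qf_{qN+t}\,a^{-q}\Big)e^{2\pi\mathbf i\nu t/N}.$$
This is one DFT of length $N$ on $O(KD)$-bit numbers. We obtain every $X_j(\theta_\nu)$ within $a^{4-K}$.

**Step 3: Run the circuit at each conjugate.** Cut $\Gamma'$ into $O(\mu/\log\lambda)$ slabs of depth $\lceil\log\lambda\rceil$. Evaluate each slab by Lemma 3.4, and round to $KD$ fractional bits between slabs. For each $\nu$, this costs size $\widetilde O(KD)$ and depth $O(\mu^2/\log\lambda)=O(\lambda)$.

Each layer amplifies errors by at most $a^{513k}$. The total amplification is $a^{O(k\mu)}\le a^{K/2}$, because $K\ge\lambda k$. So we obtain each $y_\nu:=Y(\theta_\nu)$ within $a^{-10}$.

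**Step 4: Compute the angles.** Put $u_t:=\operatorname{Re}\sum_\nu y_\nu\zeta_\nu^t$. By (5) and (6), for $-L<s<KL$,
$$Y(\theta)\theta^{-s}\equiv-\sum_{j\ge0}\beta_2(s,j)\,u_{s+jL}\pmod1.$$
By Part 2 of Lemma B.3, the terms with $s+jL\ge KL$ contribute at most $Na^{512k+1-K}\le a^{-3}$. The other terms sum to $(C_2^\top u)_s$.

One DFT gives $u_0,\dots,u_{N-1}$ within $a^{-8}$. Since $u_{t+N}=u_t/a$, shifting gives every $u_t$ with $t>-L$ within $a^{-7}$. The remaining $u_t$ do not occur in these sums, and we set them to zero.

Now we reduce the range. The matrix $\Omega C_2$ is integral, so changing any $u_t$ by a multiple of $\Omega$ changes no angle. As $\Omega$ is a power of two, we keep only the two's-complement digits of $u_t$ with place values in $[a^{-6},\Omega)$. These are $O(D)$ digits. Applying $C_2^\top$ gives every angle within $2a^{-5}+a^{-3}\le1/(8(a+2))$.

**Step 5: Return to binary.** Lemma 4.1, with $A=a+2$ and $S=KL-1$, gives integers $|d_s|\le a+2$ such that
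$$\Big|\sum_sd_s\theta^s-\theta F'(\theta)Y(\theta)\Big|\le a^{2-KL}.$$
Since $\theta=\varphi_1(1/a)$, applying $C_1$ rewrites this sum in powers of $1/a$, with further error at most $a^{3-KL}$. Add up the result. Finally, multiply by a fixed approximation to $1/(\theta F'(\theta))$, which has modulus at most $2$ because $\theta F'(\theta)=N\theta^L-1$. As $KLD\ge\lambda n/4$, this gives $Y(\theta)$ within $2^{-2n}$, and so the desired output within $2^{-n}$.

There are $\lambda^{O(1)}$ blocks and outputs, and $LKD=\widetilde O(n)$. Hence each of the five steps has size $\widetilde O(n)$ and depth $O(\lambda)$. ∎
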